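\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\NF}{\mathit{NF}}
\newcommand{\nf}{\mathit{not}\;}
\newcommand{\rif}{\leftarrow}

\title{Cautiously Monotonic Programs have\\ Well-Founded Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The well-founded semantics of logic programs is ``cautiously monotonic'':
no conclusion is lost when other conclusions are added as facts.  The answer
set semantics has this property only for some programs, such as the
order-consistent ones.  We show that a countable normal program is cautiously
monotonic, whatever facts it is given, if and only if there is a second
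countable program whose well-founded model, given the same facts, is total and
yields the same consequences.  The second program is explicit and uses
auxiliary atoms.  It is finite in the finite case; otherwise it may need rules
with infinite bodies.  We also show that inclusion, cumulativity and
rationality completely describe how a well-founded model can depend on added
facts.  For finite sets of facts, these laws together with
$\Pi^1_1$~definability characterize recursive normal programs.  Finally, some
finite order-consistent programs have only exponentially larger well-founded
equivalents, although their consequences can be computed in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A conclusion drawn from a logic program cannot always be stored for later use.
Under the answer set semantics \citep{gel88}, the following program~$P_1$ of
\citet{dix91} has the consequences $a$ and~$c$.
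\begin{align*}
 & a \rif \nf b \\
 & b \rif c, \nf a \\
 & c \rif a
\end{align*}
Once $c$ is stored as a fact, $\{b,c\}$ becomes an answer set, and $a$ no longer
follows.

The well-founded semantics \citep{van91} never behaves in this way
\citep{dix91,dix95a}.  \citet{tur01} proved that the answer set semantics does
not either, provided the program is order-consistent.  His proof cuts the
program into signed pieces, on which the two semantics have the same
consequences.  In this paper we show that cautious monotonicity can
\emph{always} be explained by a reduction to the well-founded semantics.

Fix a set~$A$ of atoms.  These are the atoms that may be added as facts and
asked about as conclusions; $A$ may contain all atoms of the given program.  We
identify a set of atoms with the corresponding set of facts.  Let $\Cn(P)$ be
the set of atoms that belong to all answer sets for~$P$, and put
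\[
 C_P(F)=\Cn(P\cup F)\cap A \qquad (F\subseteq A).
\]
We call $P$ \emph{cautiously monotonic over~$A$} if
$C_P(F)\subseteq C_P(G)$ whenever $F\subseteq G\subseteq C_P(F)$.  Notice that
$F$ is arbitrary here, and that any set of consequences may be added at once.
Order-consistent programs have this property too (Section~\ref{sec:order}).

Let $\WF(Q)$ be the set of atoms true in the well-founded model of a
program~$Q$, and $\NF(Q)$ the set of atoms not false in it.  If these are equal,
$Q$ is \emph{total}.  We say that $Q$ \emph{represents} an operation~$C$ on the
subsets of~$A$ if
\[
 \WF(Q\cup F)\cap A=C(F)\qquad\text{for all } F\subseteq A,
\]
and that it does so \emph{totally} if, in addition, every $Q\cup F$ is total.
We allow rules with infinitely many subgoals, and reserve the word
\emph{normal} for programs without such rules.  In Section~\ref{sec:refutation}
we associate with each countable normal program~$P$ and countable set~$A$ a
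countable program~$P^*$, which is finite if $P$ and~$A$ are.

\begin{theorem}[Well-Foundedness Theorem]\label{th:main}
For any countable normal program~$P$ and countable set~$A$ of atoms, the
following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is cautiously monotonic over~$A$.
\item[(ii)] Some program represents~$C_P$.
\item[(iii)] $P^*$ represents $C_P$ totally.
\end{enumerate}
\end{theorem}

The difficulty is that the same atoms serve as premises and as conclusions.  A
representing program cannot simply read off~$F$ and compute $C_P(F)$, because it
has no way to tell an atom it was given from one it has derived.

An operation~$C$ is \emph{cumulative} if $F\subseteq C(F)$ for all~$F$, and
$C(G)=C(F)$ whenever $F\subseteq G\subseteq C(F)$.  When $P$ is not cautiously
monotonic, $P^*$ provides a cumulative substitute for it.

\begin{corollary}[Repair Corollary]\label{cor:repair}
For any countable normal program~$P$ and countable~$A$, the operation $C^*_P$
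represented by~$P^*$ is cumulative, and $C^*_P(F)\subseteq C_P(F)$.  Equality
holds exactly when $C_P(F)\subseteq C_P(G)$ for all $G$ with
$F\subseteq G\subseteq C_P(F)$.  If $P\cup F$ has an answer set, then
$\WF(P\cup F)\cap A\subseteq C^*_P(F)$.
\end{corollary}

Our second theorem makes no reference to answer sets, and takes false atoms into
account as well.  Let $\mathcal F$ be either the family of all subsets of~$A$ or
the family of its finite subsets.  A program~$Q$ \emph{induces} the pair of maps
\[
 W(F)=\WF(Q\cup F)\cap A,\qquad H(F)=\NF(Q\cup F)\cap A
 \qquad(F\in\mathcal F).
\]
Every induced pair obeys three laws, for all $F,G\in\mathcal F$.  The second and
third go back to \citet{dix91,dix95a}.
\begin{description}
\item[Inclusion.] $F\subseteq W(F)\subseteq H(F)$.
\item[Cumulativity.] If $F\subseteq G\subseteq W(F)$, then $W(G)=W(F)$ and
 $H(G)=H(F)$.
\item[Rationality.] If $F\subseteq G\subseteq H(F)$, then $W(F)\subseteq W(G)$
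 and $H(G)\subseteq H(F)$.
\end{description}
It turns out that there are no further laws to be found.

\begin{theorem}[Completeness Theorem]\label{th:complete}
Let $W$ and $H$ map $\mathcal F$ to subsets of~$A$.
\begin{enumerate}
\item[(a)] The pair $(W,H)$ is induced by a program if and only if it obeys the
three laws.  The program can be taken to be normal if $\mathcal F$ consists of
the finite sets, and finite if $A$ is finite.
\item[(b)] Suppose that atoms are natural numbers, that $A$ is recursive with
infinite complement, and that $\mathcal F$ consists of the finite sets.  Then
$(W,H)$ is induced by a recursive normal program if and only if it obeys the
three laws and the relations $a\in W(F)$ and $a\notin H(F)$ are~$\Pi^1_1$.
\end{enumerate}
In both parts, if $W=H$, the program~$Q$ can be chosen so that $Q\cup F$ is total
for all $F\in\mathcal F$.
\end{theorem}

Taking $W=H$, we see that every cumulative operation is totally represented by
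some program, whatever formalism it comes from.  When infinite sets of facts are
allowed, the program obtained in this way is uncountable, unlike~$P^*$.

For finite programs, $P^*$ has exponential size.  This cannot be avoided, and no
complexity-theoretic assumption is needed to prove it.

\begin{theorem}[Size Theorem]\label{th:size}
There are $\delta>0$, order-consistent programs~$R_n$ of size polynomial in~$n$,
and sets~$A_n$ of $n+1$ atoms, with the following property.  The operations
$C_{R_n}$ on~$A_n$ are computable in polynomial time, but for all large~$n$,
every program that represents $C_{R_n}$ has size at least~$2^{n^\delta}$.
\end{theorem}

Cautious monotonicity and cumulativity come from the abstract study of
nonmonotonic inference \citep{gab85,mak89,kra90}.  The representation theorems
of that field, up to the recent ones of \citet{kon26}, describe cumulative
inference by preferences among models or sets of models.  \citet{dix95b}
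approached the well-founded semantics by adding principles about the syntax of
programs.  \citet{sch95} showed that the two semantics define the same sets, the
$\Pi^1_1$ sets, over infinite Herbrand universes, and \citet{flu97} showed that
well-founded Datalog programs can be made total.  In these last two results, no
facts are added to the predicates being defined.  We require instead a
translation that survives the addition of facts, in the spirit of the modular
translations of \citet{imi87}.

The proof of the Well-Foundedness Theorem goes as follows.  Program~$P^*$
describes a search for an answer set that omits a given atom, and derives the
atom if the search fails.  Such searches are known from the trees of
\citet{mar94} and the infinitary sequent calculi of \citet{mil05}.  Ours does not
know which facts were added.  It may therefore assume any atom of~$A$ to be a
fact, and the assumption is refuted if $P^*$ itself fails to derive that atom.
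We show that the reduct of $P^*\cup F$ relative to $T\supseteq F$ derives
exactly those consequences of $P\cup F$ that survive the addition of every
subset of~$T$.  Cautious monotonicity says that this set is the same for $T=F$
and for $T=C_P(F)$, and that makes the well-founded model total.

\section{Logic Programs}\label{sec:programs}

A \emph{rule} has an atom as its \emph{head}, a set of \emph{positive subgoals}
and a set of \emph{negated subgoals}, all of them atoms.  A set of atoms written
in the body of a rule stands for the list of its elements.  A \emph{fact} is a
rule without subgoals.  A \emph{program} is any set of rules.  It is
\emph{countable} if it has countably many rules and atoms.  Its \emph{size} is
the number of occurrences of atoms in it.

The \emph{reduct} $Q^X$ of a program~$Q$ relative to a set~$X$ of atoms is
obtained by discarding the rules with a negated subgoal in~$X$ and erasing the
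negated subgoals of the others.  A set is \emph{closed} under~$Q^X$ if it
contains the head of each rule of~$Q^X$ whose subgoals it contains.  The least
such set is denoted by $\Gamma_Q(X)$.  It grows with~$Q$ and shrinks as $X$
grows.  The \emph{answer sets} for~$Q$ are the fixpoints of~$\Gamma_Q$.

If $G\subseteq\Gamma_Q(X)$, then $\Gamma_{Q\cup G}(X)=\Gamma_Q(X)$.  This gives
a familiar fact.

\begin{fact}\label{fact:cut}
If $X$ is an answer set for~$Q$ and $G\subseteq X$, then $X$ is an answer set for
$Q\cup G$.
\end{fact}

Following \citet{van93}, we define $\WF(Q)$ as the least fixpoint of the
monotone operator~$\Gamma_Q^2$, and $\NF(Q)$ as $\Gamma_Q(\WF(Q))$.  Atoms in
$\WF(Q)$ are \emph{true}, atoms outside $\NF(Q)$ are \emph{false}, and the rest
are \emph{undefined}.  Since $\NF(Q)$ is also a fixpoint of~$\Gamma_Q^2$, we have
$\WF(Q)\subseteq\NF(Q)$.  Every answer set lies between these two sets, so a
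total program has exactly one answer set.

The least fixpoint of a monotone operator is contained in every set that the
operator maps into itself.  Hence
\begin{align}
 a\in\WF(Q) &\iff a\in Z \text{ for all $Z$ with } \Gamma_Q^2(Z)\subseteq Z,
   \label{eq:true}\\
 a\notin\NF(Q) &\iff a\notin\Gamma_Q(Z) \text{ for all $Z$ with }
   \Gamma_Q^2(Z)\subseteq Z. \label{eq:false}
\end{align}

\section{The Well-Founded Semantics is Cumulative}\label{sec:wf}

We need a form of cumulativity in which the two applications of~$\Gamma$ receive
different facts.  For sets $U$ and~$T$ of atoms, let $\Psi_Q(U,T)$ be the least
fixpoint of
\[
 Z\mapsto\Gamma_{Q\cup U}(\Gamma_{Q\cup T}(Z)).
\]
This set grows with~$U$ and shrinks as $T$ grows, and
$\Psi_Q(F,F)=\WF(Q\cup F)$.

\begin{lemma}[Bracketing Lemma]\label{lem:bracket}
Let $W=\WF(Q\cup F)$ and $H=\NF(Q\cup F)$.
\begin{enumerate}
\item[(a)] If $F\subseteq U$ and $T\subseteq H$, then $W\subseteq\Psi_Q(U,T)$.
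\item[(b)] If $U\subseteq W$ and $F\subseteq T$, then $\Psi_Q(U,T)\subseteq W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Gamma_G$ for $\Gamma_{Q\cup G}$.

(a) Let $Z=\Psi_Q(U,T)$ and $Y=Z\cap W$.  The set $\Gamma_F(Y)$ is closed
under~$Q^Y$ and includes $\Gamma_F(W)=H\supseteq T$.  So
$\Gamma_F(Y)\supseteq\Gamma_T(Y)\supseteq\Gamma_T(Z)$, and therefore
$\Gamma_F^2(Y)\subseteq\Gamma_U(\Gamma_T(Z))=Z$.  Also
$\Gamma_F^2(Y)\subseteq\Gamma_F^2(W)=W$.  Thus $\Gamma_F^2(Y)\subseteq Y$, and
$W\subseteq Y\subseteq Z$.

(b) We have $\Gamma_T(W)\supseteq H$.  The set $W=\Gamma_F(H)$ is closed
under~$Q^H$ and includes~$U$.  So
$\Gamma_U(\Gamma_T(W))\subseteq\Gamma_U(H)\subseteq W$.
\end{proof}

The next proposition collects known properties, in the generality we need.  The
first is Dix's.  The second, for a single atom, is credited to Schlipf by
\citet{tur01}.

\begin{proposition}\label{prop:dix}
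Every pair induced by a program obeys Inclusion, Cumulativity and Rationality.
If $G\subseteq\WF(Q)$, then every answer set for $Q\cup G$ is an answer set
for~$Q$.
\end{proposition}

\begin{proof}
Inclusion is clear.  Let $W$ and $H$ be as in the lemma, and let
$F\subseteq G\subseteq H$.  Part~(a), with $U=T=G$, gives
$W\subseteq\WF(Q\cup G)$.  Consequently
$\NF(Q\cup G)\subseteq\Gamma_{Q\cup G}(W)=H$.  If moreover $G\subseteq W$,
part~(b) turns both inclusions into equalities.

Now let $G\subseteq\WF(Q)$, and let $X$ be an answer set for $Q\cup G$.  Then
$X\subseteq\NF(Q\cup G)=\NF(Q)$, so $\Gamma_Q(X)\supseteq\WF(Q)\supseteq G$.
Hence $\Gamma_Q(X)=\Gamma_{Q\cup G}(X)=X$.
\end{proof}

We will also use a test for totality.

\begin{lemma}[Totality Lemma]\label{lem:total}
Suppose that all negated subgoals in~$Q$ belong to~$A$, that
$F\subseteq E\subseteq A$, and that
\[
 \Gamma_{Q\cup F}(F)\cap A=E=\Gamma_{Q\cup F}(E)\cap A.
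\]
Then $Q\cup F$ is total and $\WF(Q\cup F)\cap A=E$.
\end{lemma}

\begin{proof}
Let $\Gamma=\Gamma_{Q\cup F}$, $W=\WF(Q\cup F)$ and $H=\Gamma(W)$.  Notice that
$\Gamma(Z)$ depends only on $Z\cap A$.  From $F\subseteq W$ we get
$H\subseteq\Gamma(F)$, so $H\cap A\subseteq E$.  From this we get
$W=\Gamma(H)\supseteq\Gamma(E)\supseteq E$.  Since $W\subseteq H$, it follows
that $W\cap A=H\cap A=E$.  Therefore $W=\Gamma(H)=\Gamma(W)=H$.
\end{proof}

\section{Order-Consistent Programs}\label{sec:order}

In a normal program, $a$ \emph{depends evenly} (\emph{oddly}) on~$b$ if one can
pass from $a$ to~$b$ by zero or more steps from the head of a rule to one of its
subgoals, an even (odd) number of these subgoals being negated.  The program is
\emph{order-consistent} if there is no infinite sequence of atoms in which each
depends both evenly and oddly on the next.  For a finite program this means that
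no atom depends oddly on itself.  A normal program is \emph{signed} if its atoms
can be given two colors so that in each rule the positive subgoals have the
color of the head and the negated subgoals have the other color.

We use two published results, both recalled by \citet{tur01}.  First, a signed
program~$Q$ has an answer set \citep{fag94}, and $\Cn(Q)=\WF(Q)$ \citep{dun92}.
Second, the atoms of an order-consistent program~$P$ can be partitioned into a
well-ordered sequence of layers~$L_\alpha$ with the following properties
\citep{lif94}.  No subgoal lies in a later layer than the head of its rule.  For
every set~$X$ the program $P_\alpha(X)$ is signed, where $P_\alpha(X)$ is
obtained by taking the rules with head in~$L_\alpha$ whose subgoals from earlier
layers are satisfied by~$X$, and erasing those subgoals.  By the Splitting
Sequence Theorem of the same paper, a set~$X$ of atoms of~$P$ is an answer set
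for~$P$ if and only if each $X\cap L_\alpha$ is an answer set for $P_\alpha(X)$.
That theorem requires only the first property of the layers.

Turner's theorem concerns the addition of one consequence.  His argument, placed
inside an induction, handles any set of them.

\begin{proposition}\label{prop:order}
An order-consistent program is cautiously monotonic over every set of atoms.
\end{proposition}

\begin{proof}
Adding facts preserves order-consistency.  So it is enough to show that if $P$
is order-consistent and $G\subseteq\Cn(P)$, then any answer set~$X$ for
$P\cup G$ is an answer set for~$P$.  Since signed programs have answer sets, so
does~$P$, and $G$ consists of atoms of~$P$.  Each $X\cap L_\alpha$ is then an
answer set for $P_\alpha(X)\cup(G\cap L_\alpha)$.  We show by induction that it
is an answer set for $P_\alpha(X)$.

Let $Y$ be any answer set for $P_\alpha(X)$.  By the induction hypothesis, the
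set $Y\cup\bigcup_{\beta<\alpha}(X\cap L_\beta)$ can be extended through the
later layers, one at a time, to an answer set for~$P$.  Hence
$G\cap L_\alpha\subseteq Y$.  This shows that
$G\cap L_\alpha\subseteq\Cn(P_\alpha(X))=\WF(P_\alpha(X))$, and
Proposition~\ref{prop:dix} completes the step.
\end{proof}

\section{Finite Bodies are not Enough}\label{sec:bodies}

For infinite~$P$, the program~$P^*$ will have rules with infinitely many positive
subgoals.  One might hope to replace it by a countable normal program, at least
when $P$ is order-consistent.  This is impossible.

\begin{proposition}\label{prop:bodies}
There is a countable order-consistent program~$P$ such that no countable normal
program represents~$C_P$, where $A$ is the set of atoms of~$P$.
\end{proposition}

\begin{proof}
Let $P$ consist of the following rules, where $n$ ranges over natural numbers,
$\sigma$ ranges over finite sequences of them, and $\epsilon$ is the empty
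sequence.
\begin{align*}
 & w_\sigma\rif\nf x_\sigma
 && x_\sigma\rif t_{\sigma n},\nf w_{\sigma n}
 && b\rif w_\epsilon\\
 & c\rif w_\epsilon
 && c\rif\nf b
\end{align*}
The first line is signed and $c$ occurs in no body, so $P$ is order-consistent.

For a tree~$S$ of finite sequences, with root~$\epsilon$, let
$F_S=\{t_\sigma:\sigma\in S\}$.  An answer set for $P\cup F_S$ that omits
$w_\epsilon$ also omits~$b$, so $c\in C_P(F_S)$ for every~$S$.  Suppose that $Q$
represents~$C_P$.

If $S$ has no infinite branch, induction on~$S$ shows that every answer set for
$P\cup F_S$ contains $w_\sigma$ for all $\sigma\in S$.  Then $b\in C_P(F_S)$, and
so $b\in\NF(Q\cup F_S)$.

If $S$ has an infinite branch, add to $F_S\cup\{b\}$ the atom $x_\sigma$ for each
$\sigma$ on an infinite branch, and $w_\sigma$ for every other~$\sigma$.  The
result is an answer set for $P\cup F_S\cup\{b\}$ that omits~$c$.  Thus adding~$b$
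to $Q\cup F_S$ destroys the truth of~$c$.  By Rationality,
$b\notin\NF(Q\cup F_S)$.

So $S$ has an infinite branch if and only if $b\notin\NF(Q\cup F_S)$.  If $Q$ is
countable and normal, derivations from its reducts are finite, and the map
$(S,Z)\mapsto\Gamma_{Q\cup F_S}(Z)$ is Borel.  By~(\ref{eq:false}), the set of
trees with an infinite branch is then coanalytic.  But this set is complete
analytic \citep[Theorem~27.1]{kec95}, and hence not coanalytic.
\end{proof}

\section{Refutation Programs}\label{sec:refutation}

Let $P$ be a countable normal program, let $A$ be countable, and let $B$ consist
of~$A$ and the atoms of~$P$.

A \emph{case} is a pair $s=(D,N)$ of finite sets $D\subseteq A$ and
$N\subseteq B$.  Intuitively, it supposes that the atoms in~$D$ have been added
as facts and that the atoms in~$N$ lie outside an answer set.  A case $(D',N')$
\emph{extends} $(D,N)$ if $D\subseteq D'$ and $N\subseteq N'$.  The atoms
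\emph{proved} in case~$s$ are those in
\[
 \pi(s)=\Gamma_{P\cup D}(B\setminus N).
\]
Extending a case can only enlarge this set.  Because $P$ is normal, a derivation
uses finitely many facts and finitely many negated subgoals.  Thus, for all
$G\subseteq A$ and $M\subseteq B$,
\begin{equation}\label{eq:compact}
 \Gamma_{P\cup G}(B\setminus M)=
 \bigcup\{\pi(D,N): D\subseteq G,\ N\subseteq M,\ D \text{ and } N
 \text{ finite}\}.
\end{equation}
We say that $s$ \emph{decides}~$b$ if $b\in N\cup\pi(s)$.

For each case~$s$ take a new atom~$[s]$, to be read as ``$s$ is refuted.''  The
\emph{refutation program}~$P^*$ consists of the following rules, where
$s=(D,N)$ ranges over all cases.
\begin{align}
 & [s]\rif && \text{if } N\cap\pi(s)\neq\emptyset \label{r:clash}\\
 & [s]\rif c && (c\in N\cap A) \label{r:out}\\
 & [s]\rif\nf d && (d\in D) \label{r:fact}\\
 & [s]\rif\{[t]: t \text{ extends $s$ and decides } b\} && (b\in B)
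    \label{r:branch}\\
 & a\rif[(\emptyset,\{a\})] && (a\in A) \label{r:conclude}
\end{align}
This program is countable, and all its negated subgoals belong to~$A$.  If $B$ is
finite, it is a normal program of size $2^{O(|B|)}$.

\begin{lemma}[Refutation Lemma]\label{lem:refute}
If $F\subseteq T\subseteq A$, then
\[
 \Gamma_{P^*\cup F}(T)\cap A=\bigcap_{F\subseteq G\subseteq T}C_P(G).
\]
\end{lemma}

(The right-hand side is the lower half of the ``ultimate approximation''
of~$C_P$, in the sense of \citealp{den04}.)

\begin{proof}
Let $Z=\Gamma_{P^*\cup F}(T)$.

For the inclusion from left to right, let $F\subseteq G\subseteq T$ and let $X$
be an answer set for $P\cup G$.  Say that $(D,N)$ \emph{fits} if $D\subseteq G$
and $N\cap X=\emptyset$.  By~(\ref{eq:compact}), $X$ is the union of the sets
$\pi(s)$ over the cases~$s$ that fit.  We check that
\[
 Z'=(X\cap A)\cup\{[s]: s\text{ does not fit}\}
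\]
is closed under $(P^*\cup F)^T$.  It includes~$F$.  Suppose that $s=(D,N)$ fits.
Then $\pi(s)\subseteq X$, so there is no rule~(\ref{r:clash}) for~$s$.  The
subgoal of each rule~(\ref{r:out}) for~$s$ lies outside~$X$.  Each
rule~(\ref{r:fact}) for~$s$ is discarded in the reduct, since $D\subseteq T$.
Each rule~(\ref{r:branch}) for~$s$ has a subgoal~$[t]$ such that $t$ fits: if
$b\notin X$, add $b$ to~$N$, and if $b\in X$, take the componentwise union of~$s$
with a fitting case in which $b$ is proved.  Finally, if $(\emptyset,\{a\})$ does
not fit then $a\in X$, which takes care of~(\ref{r:conclude}).  So
$Z\subseteq Z'$, and $Z\cap A\subseteq X$.

For the other inclusion, let $a\in A\setminus Z$ and $s_0=(\emptyset,\{a\})$.
By~(\ref{r:conclude}), $[s_0]\notin Z$.  List the elements of~$B$ as
$b_0,b_1,\dots$, with repetitions if necessary.  Given $s_i$ with
$[s_i]\notin Z$, rule~(\ref{r:branch}) provides a case~$s_{i+1}$ that
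extends~$s_i$, decides~$b_i$, and has $[s_{i+1}]\notin Z$.  Write
$s_i=(D_i,N_i)$, and put
\[
 D=\bigcup_i D_i,\qquad N=\bigcup_i N_i,\qquad X=\bigcup_i\pi(s_i).
\]
Every atom of~$B$ is in $N$ or in~$X$.  None is in both, since otherwise some
$[s_i]$ would be a fact~(\ref{r:clash}).  Thus $X=B\setminus N$,
and~(\ref{eq:compact}) gives $X=\Gamma_{P\cup D}(X)$.  That is, $X$ is an answer
set for $P\cup D$.

Since no $[s_i]$ is in~$Z$, rules~(\ref{r:fact}) show that $D\subseteq T$.  Since
$F\subseteq Z$, rules~(\ref{r:out}) show that $F\cap N=\emptyset$, so
$F\subseteq X$.  Let $G=F\cup D$.  Then $F\subseteq G\subseteq T$, and by
Fact~\ref{fact:cut}, $X$ is an answer set for $P\cup G$.  As $a\in N$, we
conclude that $a\notin C_P(G)$.
\end{proof}

Consider, for example, program~$P_1$ with $A=\{a,b,c\}$.  The operation $C_{P_1}$
maps $\{c\}$ to itself, and maps $\emptyset$, $\{a\}$ and $\{a,c\}$ to $\{a,c\}$.
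By the lemma, iterating $\Gamma_{P_1^*}$ from the empty set yields, within~$A$,
the sets $\{a,c\},\{c\},\{c\},\dots$.  So $P_1^*$ keeps the consequence~$c$ and
gives up~$a$.  The well-founded model of~$P_1$ itself makes neither atom true.

\section{Proof of Well-Foundedness Theorem}\label{sec:main}

\begin{quote}
\emph{Restatement of Theorem~\ref{th:main}.}
For countable normal~$P$ and countable~$A$, the following are equivalent:
(i)~$P$ is cautiously monotonic over~$A$; (ii)~some program represents~$C_P$;
(iii)~$P^*$ represents $C_P$ totally.
\end{quote}

\begin{proof}
Clearly (iii) implies~(ii), and (ii) implies~(i) by Proposition~\ref{prop:dix}.

Assume~(i).  Let $F\subseteq A$ and $E=C_P(F)$, so that $F\subseteq E$.  The
Refutation Lemma with $T=F$ gives $\Gamma_{P^*\cup F}(F)\cap A=E$.  With $T=E$ it
gives
\[
 \Gamma_{P^*\cup F}(E)\cap A=\bigcap_{F\subseteq G\subseteq E}C_P(G)=E,
\]
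because every term includes~$E$, by~(i), and the term for $G=F$ equals~$E$.  By
the Totality Lemma, $P^*\cup F$ is total and $\WF(P^*\cup F)\cap A=E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
Cumulativity follows from Proposition~\ref{prop:dix}.  Fix $F$, and let
$T=\NF(P^*\cup F)\cap A$.  Then $F\subseteq C^*_P(F)\subseteq T$, and by the
Refutation Lemma,
\[
 T=\bigcap_{F\subseteq G\subseteq C^*_P(F)}C_P(G),\qquad
 C^*_P(F)=\bigcap_{F\subseteq G\subseteq T}C_P(G).
\]
The first equation gives $C^*_P(F)\subseteq T\subseteq C_P(F)$.  It also shows
that if $C^*_P(F)=C_P(F)$, then $C_P(F)\subseteq C_P(G)$ whenever
$F\subseteq G\subseteq C_P(F)$.  The converse is the argument just given for the
theorem, which used~(i) only for the set~$F$ at hand.

If $P\cup F$ has an answer set, then $T\subseteq C_P(F)\subseteq\NF(P\cup F)$.
So for $F\subseteq G\subseteq T$, Rationality gives
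$\WF(P\cup F)\cap A\subseteq\WF(P\cup G)\cap A\subseteq C_P(G)$.  The last claim
now follows from the second equation.
\end{proof}

\section{Proof of Completeness Theorem}\label{sec:complete}

The three laws are necessary by Proposition~\ref{prop:dix}.  For a recursive
normal program~$Q$, the relation $a\in\Gamma_{Q\cup F}(Z)$ is arithmetical, so
(\ref{eq:true}) and~(\ref{eq:false}) show that the $\Pi^1_1$ conditions in
part~(b) are necessary too.  It remains to construct the programs.

\begin{proof}[Construction for part (a)]
Let $(W,H)$ obey the three laws.  For $a\in A$ and $G\in\mathcal F$, take new
atoms $k(a,G)$ and $e(a,G)$.  A \emph{table} is a program~$K$, in which neither
the atoms of~$A$ nor the atoms $e(a,G)$ occur, such that $k(a,G)$ is true in~$K$
exactly when $a\in W(G)$, and false exactly when $a\notin H(G)$.  One table
consists of the facts $k(a,G)\rif$ for $a\in W(G)$ and the rules
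$k(a,G)\rif\nf k(a,G)$ for $a\in H(G)\setminus W(G)$.  It is total if $W=H$.

Let $Q$ consist of a table~$K$ and the following rules, for all $a\in A$ and
$G,G'\in\mathcal F$.
\begin{align*}
 & a\rif G,\nf e(a,G)\\
 & e(a,G)\rif G',\nf k(a,G\cup G')
\end{align*}
Informally, $a$ follows from~$G$ unless there is an exception, and an exception
arises from further atoms in whose presence the table does not list~$a$.

Fix $F\in\mathcal F$, and let $W'=\WF(Q\cup F)$ and $H'=\NF(Q\cup F)$.  On the
atoms of the table, $\Gamma_{Q\cup F}$ acts as $\Gamma_K$ does, so these atoms
keep their truth values.  Since $\Gamma_{Q\cup F}$ interchanges $W'$ and~$H'$, we
have
\begin{align}
 e(a,G)\notin W' &\iff a\in H(G\cup G') \text{ for all $G'\in\mathcal F$ with }
   G'\subseteq W', \label{eq:eW}\\
 e(a,G)\notin H' &\iff a\in W(G\cup G') \text{ for all $G'\in\mathcal F$ with }
   G'\subseteq H'. \label{eq:eH}
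\end{align}
For the same reason, $H'\cap A$ is the least superset of~$F$ closed under the
rules $a\rif G$ with $e(a,G)\notin W'$, and $W'\cap A$ is the least superset
of~$F$ closed under those with $e(a,G)\notin H'$.  We prove four inclusions.
\begin{enumerate}
\item $H'\cap A\subseteq H(F)$.  Let $G\subseteq H(F)$ and $e(a,G)\notin W'$.
Taking $G'=F$ in~(\ref{eq:eW}) gives $a\in H(F\cup G)$, and
$H(F\cup G)\subseteq H(F)$ by Rationality.  So $H(F)$ is closed under the rules
in question.
\item $W'\cap A\subseteq W(F)$.  Let $G\subseteq W(F)$ and $e(a,G)\notin H'$.
Taking $G'=F$ in~(\ref{eq:eH}) gives $a\in W(F\cup G)$, and $W(F\cup G)=W(F)$ by
Cumulativity.
\item $W(F)\subseteq W'$.  Let $a\in W(F)$.  By~1 and Rationality,
$a\in W(F\cup G')$ for all $G'\in\mathcal F$ with $G'\subseteq H'$.  So
$e(a,F)\notin H'$, and $a\in W'$.
\item $H(F)\subseteq H'$.  Let $a\in H(F)$.  By~2 and Cumulativity,
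$a\in H(F\cup G')$ for all $G'\in\mathcal F$ with $G'\subseteq W'$.  So
$e(a,F)\notin W'$, and $a\in H'$.
\end{enumerate}
Thus $Q$ induces $(W,H)$.  If $W=H$, the right-hand sides of (\ref{eq:eW})
and~(\ref{eq:eH}) coincide, so $Q\cup F$ is total provided $K$ is.  With the table
above, $Q$ is normal if the members of~$\mathcal F$ are finite, and finite if $A$
is.
\end{proof}

For part~(b) we need only a recursive normal table, total if $W=H$.  We obtain it
from the standard game for comparing the ranks of two trees.

\begin{proof}[Construction for part (b)]
By the normal form theorem for $\Pi^1_1$ relations \citep[Chapter~16]{rog67},
there are nonempty trees $S$ and~$T$, recursive uniformly in $(a,G)$, such that
$S$ has no infinite branch exactly when $a\in W(G)$, and $T$ has none exactly
when $a\notin H(G)$.  By Inclusion, at least one of them has an infinite branch.
Using separate atoms for each pair $(a,G)$, take the following rules for
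$\sigma\in S$ and $\tau\in T$.
\begin{align*}
 & p(\sigma,\tau)\rif\nf q(\sigma,\tau')
   && (\tau'\text{ a child of $\tau$ in } T)\\
 & q(\sigma,\tau)\rif\nf p(\sigma',\tau)
   && (\sigma'\text{ a child of $\sigma$ in } S)
\end{align*}
Identify $k(a,G)$ with $p(\epsilon,\epsilon)$, and let $\Gamma$ be the operator of
these rules.

Call a node \emph{long} if it lies on an infinite branch of its tree.  Let $Z$
consist of the atoms $p(\sigma,\tau)$ with $\sigma$ not long and the atoms
$q(\sigma,\tau)$ with $\tau$ not long.  A long node has a long child, so
$\Gamma(Z)$ contains $p(\sigma,\tau)$ whenever $\tau$ is long, and
$q(\sigma,\tau)$ whenever $\sigma$ is long.  It follows that
$\Gamma^2(Z)\subseteq Z$.  By (\ref{eq:true}) and~(\ref{eq:false}), $k(a,G)$ is
not true if $S$ has an infinite branch, and not false if $T$ has one.  In
particular it is undefined if both do.

These rules have no positive subgoals, so an atom is true or false as soon as all
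the subgoals of its rules are.  If $S$ has no infinite branch, induction
on~$\sigma$ therefore shows that all atoms $q(\sigma,\tau)$, and then all atoms
$p(\sigma,\tau)$, are true or false.  In this case $T$ has an infinite branch, so
$k(a,G)$ is true.  Symmetrically, if $T$ has no infinite branch, no atom is
undefined and $k(a,G)$ is false.  So we have a table.  If $W=H$, one of these last
two cases always applies, and the table is total.
\end{proof}

For instance, suppose that $P$ is a recursive normal program and that $P\cup F$
has exactly one answer set for each finite $F\subseteq A$.  On finite sets, $C_P$
is then cumulative, by Fact~\ref{fact:cut}, and both $a\in C_P(F)$ and its
negation are~$\Pi^1_1$.  So there is a recursive normal program~$Q$ such that each
$Q\cup F$ is total and agrees with that answer set on~$A$.

\section{Proof of Size Theorem}\label{sec:size}

Let $A$ be finite, and let $C$ be an operation on its subsets with
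$F\subseteq C(F)$ for all~$F$.  We first determine, up to a polynomial, how large
a program must be to represent~$C$.

An \emph{interpolant} for~$C$ is a map~$\Psi$ from pairs of subsets of~$A$ to
subsets of~$A$, increasing in its first argument and decreasing in its second,
such that
\[
 \Psi(U,T)=C(F)\quad\text{whenever } F\subseteq U\subseteq C(F)
 \text{ and } F\subseteq T\subseteq C(F).
\]
(Maps with these two monotonicity properties are familiar from approximation
fixpoint theory; see \citealp{den04}.)  A \emph{monotone circuit} is built from
constants and binary ``and'' and ``or'' gates.  It \emph{computes}~$\Psi$ if, given
the truth values of the statements $a\in U$ and $a\notin T$ for $a\in A$, it
outputs those of the statements $a\in\Psi(U,T)$.

\begin{proposition}\label{prop:circuit}
If a program of size~$m$ represents~$C$, then a monotone circuit with
$O((m+|A|)^3)$ gates computes an interpolant for~$C$.  If a monotone circuit with
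$m$ gates computes an interpolant for~$C$, then a program of size $O(m+|A|)$
represents~$C$ totally.
\end{proposition}

\begin{proof}
Let $Q$ represent~$C$.  By the Bracketing Lemma, $\Psi_Q(U,T)\cap A$ is an
interpolant for~$C$.  At most $\ell=m+|A|$ atoms are involved.  The set
$\Gamma_{Q\cup U}(Y)$ is reached in $\ell$ rounds of rule application, so a
monotone circuit with $O(\ell^2)$ gates computes it from $U$ and the complement
of~$Y$.  The dual circuit computes the complement of $\Gamma_{Q\cup T}(Z)$ from
$Z$ and the complement of~$T$.  Together they compute
$\Gamma_{Q\cup U}(\Gamma_{Q\cup T}(Z))$ from $Z$, $U$ and the complement of~$T$.
Repeating this $\ell$ times, starting from $Z=\emptyset$, yields $\Psi_Q(U,T)$.

Conversely, let a monotone circuit compute an interpolant~$\Psi$.  Treat each gate
as a new atom, the input $a\in U$ as the subgoal~$a$, and the input $a\notin T$ as
the subgoal $\nf a$.  Let $Q$ have one rule for each ``and'' gate, two for each
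``or'' gate, a fact for each constant ``true,'' and a rule deriving each $a\in A$
from the corresponding output.  Then $\Gamma_{Q\cup F}(T)\cap A$ is the least
$U\supseteq F$ such that $\Psi(U,T)\subseteq U$.  If $T$ is $F$ or $C(F)$, we have
$\Psi(F,T)=\Psi(C(F),T)=C(F)$, so this least set is $C(F)$.  The Totality Lemma
applies.
\end{proof}

In particular, any finite program can be replaced by one of cubic size that is
total under every addition of facts from~$A$ and makes the same atoms of~$A$
true.

We now use a lower bound for monotone circuits, as \citet{afr95} did for Datalog.
\citet{tar88} proved that there are $\gamma>0$ and monotone Boolean
functions~$f_n$ of $n$ variables, computable in polynomial time, such that for
large~$n$ every monotone circuit for~$f_n$ has at least $2^{n^\gamma}$ gates.

\begin{proof}[Proof of Theorem~\ref{th:size}]
Let $A_n=\{x_1,\dots,x_n,z\}$, and regard $f_n$ as a function of subsets of
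$\{x_1,\dots,x_n\}$.  Take a circuit of polynomially many ``nor'' gates that
computes~$f_n$, with inputs $y_1,\dots,y_n$ and output~$o$.  Let $R_n$ consist of
the rule $g\rif\nf h,\nf h'$ for each gate~$g$ with inputs $h$ and~$h'$, together
with the following rules, for $1\le i\le n$.
\begin{align*}
 & y_i\rif\nf y_i' && y_i'\rif\nf y_i\\
 & z\rif o && z\rif x_i,\nf y_i && x_i\rif z
\end{align*}
No atom depends oddly on itself, so $R_n$ is order-consistent.

For $F\subseteq A_n$, the answer sets for $R_n\cup F$ correspond to the sets
$Y\subseteq\{x_1,\dots,x_n\}$, where $x_i\in Y$ means that $y_i$ is chosen.  The
answer set for~$Y$ includes~$A_n$ if $F\not\subseteq Y$ or $f_n(Y)=1$.  Otherwise
it meets $A_n$ in~$F$.  Since $f_n$ is monotone,
\[
 C_{R_n}(F)=
 \begin{cases}
   F & \text{if $z\notin F$ and $f_n(F)=0$,}\\
   A_n & \text{otherwise.}
 \end{cases}
\]
This is computable in polynomial time.

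Let $\Psi$ be an interpolant for~$C_{R_n}$, and let
$U\subseteq\{x_1,\dots,x_n\}$.  If $f_n(U)=1$, then $C_{R_n}(U)=A_n$, so
$\Psi(U,A_n)=A_n$.  If $f_n(U)=0$, then $\Psi(U,A_n)\subseteq\Psi(U,U)=U$.  Hence
\[
 z\in\Psi(U,A_n)\iff f_n(U)=1.
\]
By Proposition~\ref{prop:circuit}, a program of size~$m$ that represents $C_{R_n}$
therefore yields a monotone circuit for~$f_n$ with $O((m+n)^3)$ gates.  For any
positive $\delta<\gamma$ and all large~$n$, it follows that $m\ge 2^{n^\delta}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Afrati et~al.(1995)]{afr95}
Afrati, F., Cosmadakis, S. and Yannakakis, M. (1995).
On Datalog vs.\ polynomial time.
\emph{Journal of Computer and System Sciences} 51, 177--196.

\bibitem[Denecker et~al.(2004)]{den04}
Denecker, M., Marek, V. and Truszczy\'nski, M. (2004).
Ultimate approximation and its application in nonmonotonic knowledge
representation systems.
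\emph{Information and Computation} 192, 84--121.

\bibitem[Dix(1991)]{dix91}
Dix, J. (1991).
Classifying semantics of logic programs.
In \emph{Logic Programming and Non-Monotonic Reasoning}, MIT Press, 166--180.

\bibitem[Dix(1995a)]{dix95a}
Dix, J. (1995a).
A classification theory of semantics of normal logic programs: I.~Strong
properties.
\emph{Fundamenta Informaticae} 22, 227--255.

\bibitem[Dix(1995b)]{dix95b}
Dix, J. (1995b).
A classification theory of semantics of normal logic programs: II.~Weak
properties.
\emph{Fundamenta Informaticae} 22, 257--288.

\bibitem[Dung(1992)]{dun92}
Dung, P.~M. (1992).
On the relations between stable and well-founded semantics of logic programs.
\emph{Theoretical Computer Science} 105, 7--25.

\bibitem[Fages(1994)]{fag94}
Fages, F. (1994).
Consistency of Clark's completion and existence of stable models.
\emph{Methods of Logic in Computer Science} 1, 51--60.

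\bibitem[Flum et~al.(1997)]{flu97}
Flum, J., Kubierschky, M. and Lud\"ascher, B. (1997).
Total and partial well-founded Datalog coincide.
In \emph{Proceedings of ICDT'97}, Springer, 113--124.

\bibitem[Gabbay(1985)]{gab85}
Gabbay, D. (1985).
Theoretical foundations for non-monotonic reasoning in expert systems.
In \emph{Logics and Models of Concurrent Systems}, Springer, 439--457.

\bibitem[Gelfond and Lifschitz(1988)]{gel88}
Gelfond, M. and Lifschitz, V. (1988).
The stable model semantics for logic programming.
In \emph{Proceedings of ICLP/SLP'88}, MIT Press, 1070--1080.

\bibitem[Imielinski(1987)]{imi87}
Imielinski, T. (1987).
Results on translating defaults to circumscription.
\emph{Artificial Intelligence} 32, 131--146.

\bibitem[Kechris(1995)]{kec95}
Kechris, A. (1995).
\emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kontinen et~al.(2026)]{kon26}
Kontinen, J., Meier, A. and Sauerwald, K. (2026).
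Representation theorems for cumulative propositional dependence logics.
arXiv:2602.21360.

\bibitem[Kraus et~al.(1990)]{kra90}
Kraus, S., Lehmann, D. and Magidor, M. (1990).
Nonmonotonic reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence} 44, 167--207.

\bibitem[Lifschitz and Turner(1994)]{lif94}
Lifschitz, V. and Turner, H. (1994).
Splitting a logic program.
In \emph{Proceedings of ICLP'94}, MIT Press, 23--37.

\bibitem[Makinson(1989)]{mak89}
Makinson, D. (1989).
General theory of cumulative inference.
In \emph{Non-Monotonic Reasoning}, Springer, 1--18.

\bibitem[Marek et~al.(1994)]{mar94}
Marek, V., Nerode, A. and Remmel, J. (1994).
The stable models of a predicate logic program.
\emph{Journal of Logic Programming} 21, 129--153.

\bibitem[Milnikel(2005)]{mil05}
Milnikel, R. (2005).
Sequent calculi for skeptical reasoning in predicate default logic and other
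nonmonotonic logics.
\emph{Annals of Mathematics and Artificial Intelligence} 44, 1--34.

\bibitem[Rogers(1967)]{rog67}
Rogers, H. (1967).
\emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem[Schlipf(1995)]{sch95}
Schlipf, J. (1995).
The expressive powers of the logic programming semantics.
\emph{Journal of Computer and System Sciences} 51, 64--86.

\bibitem[Tardos(1988)]{tar88}
Tardos, \'E. (1988).
The gap between monotone and non-monotone circuit complexity is exponential.
\emph{Combinatorica} 8, 141--142.

\bibitem[Turner(2001)]{tur01}
Turner, H. (2001).
Order-consistent programs are cautiously monotonic.
\emph{Theory and Practice of Logic Programming} 1, 487--495. arXiv:cs/0011042.

\bibitem[Van Gelder(1993)]{van93}
Van Gelder, A. (1993).
The alternating fixpoint of logic programs with negation.
\emph{Journal of Computer and System Sciences} 47, 185--221.

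\bibitem[Van Gelder et~al.(1991)]{van91}
Van Gelder, A., Ross, K. and Schlipf, J. (1991).
The well-founded semantics for general logic programs.
\emph{Journal of the ACM} 38, 620--650.

\end{thebibliography}

\end{document}
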